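# Logarithmically Many Toeplitz Terms Precondition the Newton Systems of Box-Constrained Fractional Differential Equation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the linear systems that interior point and active-set methods generate for box-constrained Fractional Differential Equation (FDE) optimization. These methods add an arbitrary non-negative diagonal to the normal matrix of a dense multilevel Toeplitz matrix, or delete arbitrary rows and columns from it. We ask how many terms of the form diagonal × Toeplitz × diagonal are then needed to approximate the inverse up to a bounded condition number. For a grid of $N$ points, the answer is of exact order $\log N$. We give a deterministic construction with $O(\log N)$ terms, whose condition number is bounded independently of the mesh sizes, the diagonal, and the active set. It is computed in $O(N\log^3N)$ operations and applied in $O(N\log N)$ operations. Conversely, there are diagonals for which every choice of $m$ terms leaves a condition number of at least $\frac12N^{c/m}$. For problems with state constraints alone or control constraints alone, every Newton system can therefore be solved in nearly linear time, uniformly in the control cost and the barrier terms. Both kinds of constraints together are covered under a fixed dual regularization. The heat and Poisson equations are included.

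## 1 Introduction

Optimization problems constrained by Fractional Differential Equations (FDEs) arise in the control of processes with memory or long-range interactions. Their discretizations are dense. On uniform grids they are also multilevel Toeplitz, so the Fast Fourier Transform (FFT) provides matrix-vector products in $O(N\log N)$ operations. The efficiency of a Krylov solver then depends on finding a preconditioner of similar cost.

Box constraints interfere with this structure. An Interior Point Method (IPM) adds barrier terms of widely varying size to the diagonal, while an Active-Set (AS) method passes to a principal submatrix on an unknown index set. Pougkakiotis, Pearson, Leveque, and Gondzio [1, Section 3] argue that both approaches lose the Generalized Locally Toeplitz (GLT) structure [2]. They turn to the Alternating Direction Method of Multipliers, which retains it, and accept slower outer convergence. The GLT class is built from sums and products of diagonal and Toeplitz matrices, so their observation suggests a quantitative question: *how many such products does it take to precondition an arbitrary IPM or AS system?*

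Several lines of work are related. Chan and Ng [3] allow an arbitrary semi-definite banded perturbation of a Toeplitz matrix, but their band preconditioner is designed for the unilevel case and zeros of even order. Ng and Pan [4] build approximate inverses from a few diagonal and circulant factors by freezing the diagonal entries, an approximation suited to slowly varying diagonals. For preconditioners taken from a single matrix algebra, negative results are given in [5, 6].

In optimal control, the matching strategy [7] has been extended to IPM and AS systems in [8, 9]. The lower eigenvalue bound in [9] holds for every active set, whereas parameter-independent upper bounds are obtained in special cases. The multigrid estimates of [10] involve second derivatives of the barrier term. The recent bounds of [11] for elliptic control constraints are independent of the iterate, but depend on the control cost. Multilevel preconditioners for the fractional Laplacian itself are analyzed in [12]. Finally, Schäfer and Owhadi [13] recover the inverse of a local elliptic operator from polylogarithmically many solves, with constants that depend on the norm of the operator. To our knowledge, no earlier method for FDEs has nearly linear cost uniformly in the diagonal, and no lower bound on the number of terms was known.

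In this paper, we show that order $\log N$ terms are sufficient (Theorems 3.5 and 6.1) and necessary (Theorem 5.2). The upper bound has no outlying eigenvalues. It requires no regularity of the diagonal or the active set, and no relation between the time and space steps. The main observation is that diagonal matrices and coordinate restrictions commute with modulations. Shifted inverses therefore depend on frequency in a controlled way, however rough their dependence on position.

Our construction uses several known devices. Probing with colored multiscale right-hand sides is taken from [13], and the additive multilevel form goes back to [14]. Entrywise tapering is standard in covariance localization [15], and generalized Jackson kernels were used for Toeplitz systems in [16]. Complex modulations are the Combes–Thomas argument [17]. Bootstrapping along decreasing shifts appears in graph sparsification [18].

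The paper is organized as follows. Section 2 fixes the notation. Section 3 analyzes the preconditioner under a general assumption, which Section 4 verifies for the FDE model. Section 5 proves the lower bound, Section 6 treats the computational cost, and Section 7 concludes.

## 2 Notation and Theoretical Background

Bold letters denote $d$-tuples, and products such as $\mathbf q\boldsymbol\ell$ are componentwise. The grid is $\mathcal I=\prod_j\{1,\dots,n_j\}$, with $N=n_1\cdots n_d\ge2$. Vectors indexed by a subset of $\mathbb Z^d$ are extended by zero, and $X_{\mathcal F}$ is the principal submatrix of $X$ on $\mathcal F\subseteq\mathcal I$. We write $\hat v(\boldsymbol\xi)=\sum_{\mathbf x}v_{\mathbf x}e^{\mathrm i\mathbf x\cdot\boldsymbol\xi}$. Lebesgue measure on $[-\pi,\pi]^d$ is normalized to have mass one, so $\|\hat v\|=\|v\|$. Operation counts refer to exact arithmetic.

Our preconditioners approximate the inverse. For positive definite $P$ and $S$, let $\kappa(PS)$ be the ratio of the extreme eigenvalues of $PS$. The Preconditioned Conjugate Gradient method (PCG) reduces the energy norm of the error by a factor $\epsilon$ in $O(\kappa(PS)^{1/2}\log(2/\epsilon))$ steps.

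**Definition 2.1.** For a finite measure $\nu$ on $[-\pi,\pi]^d$, let
$$T_{\mathbf n}(\nu)=\Big[\int e^{-\mathrm i(\mathbf x-\mathbf y)\cdot\boldsymbol\theta}\,\mathrm d\nu\Big]_{\mathbf x,\mathbf y\in\mathcal I}.$$
We write $T_{\mathbf n}(f)$ if $\nu$ has density $f$. A *diagonal–Toeplitz–diagonal (DTD) sum of length $m$* is a matrix
$$P=\sum_{i=1}^mU_i\,T_{\mathbf n}(\nu_i)\,U_i^*,\qquad U_i\text{ diagonal},\quad \nu_i\ge0,$$
or a principal submatrix of one.

Positive semi-definite multilevel circulants are admissible middle factors. Our construction uses the Jackson kernel
$$K_L(\theta)=\frac1{\gamma_L}\Big(\frac{\sin(L\theta/2)}{\sin(\theta/2)}\Big)^{14},\qquad L\in\mathbb N,$$
where $\gamma_L$ is chosen so that $\int K_L=1$.

**Lemma 2.2.** *For $|\theta|\le\pi$ and $|\tau|\le1/L$, we have $|K_L(\theta+\mathrm i\tau)|\le CL(1+L|\theta|)^{-14}$ with an absolute constant $C$. The matrix $T_n(K_L)$ can be applied in $O(n)$ operations, uniformly in $L$.*

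*Proof.* The quotient of sines is a sum of $L$ exponentials of modulus at most $e^{1/2}$. It is also bounded by $\pi\cosh(1/2)/|\theta|$. For real $|\theta|\le1/L$ it is at least $2L/\pi$, so $\gamma_L\ge L^{13}/C$. This proves the bound.

With $z=e^{\mathrm i\theta}$, we have $\gamma_LK_L=z^{-7(L-1)}(1-z^L)^{14}(1-z)^{-14}$. By the binomial series, the Fourier coefficients form an explicit piecewise polynomial of degree at most 13, with a bounded number of pieces. Each entry of $T_n(K_L)v$ is thus obtained in $O(1)$ operations from the prefix sums of $x^pv_x$, $0\le p\le13$. ∎

For a matrix $H\succeq0$, a fixed $\eta\in(0,1)$, and $s>0$, define
$$G_s=(H+s^2I)^{-1},\qquad\|v\|_s^2=v^*(H+s^2I)v,\qquad[r]_s^2=s^{2\eta}\,r^*G_s^{1+\eta}r.$$
Note that $s\|G_sr\|\le[r]_s$. We will measure errors in $[\,\cdot\,]_s$, because these errors can be summed over dyadic shifts without a logarithmic loss.

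**Lemma 2.3.** *The following hold with $C$ depending only on $\eta$.*

1. *If $s_i=2^{-i}s_0$, then $\sum_{i=0}^k[r]_{s_i}^2\le C\,r^*G_{s_k}r$.*
2. *If a seminorm satisfies $\mathcal N(w)\le(s/t)^{2\eta}\|w\|_t$ for all $w$ and all $t\ge s$, then $\mathcal N(G_sr)\le C[r]_s$.*

*Proof.* Let $x\ge0$ and $y=x+s_k^2$. For $i\le k$ we have $x+s_i^2\ge\max\{y,s_i^2\}$. Splitting at $s_i^2=y$ gives two geometric series, so $\sum_{i\le k}s_i^{2\eta}(x+s_i^2)^{-1-\eta}\le C/y$. The first claim follows by diagonalizing $H$.

For the second, let $t_i=2^is$ for $i\geq 0$. Let $r_i$ be the component of $r$ in the eigenspaces of $H+s^2I$ with eigenvalues in $[t_i^2,4t_i^2)$. Then $\|G_sr_i\|_{t_i}\le C\|r_i\|/t_i\le C2^{\eta i}[r]_s$. Hence $\mathcal N(G_sr_i)\le C2^{-\eta i}[r]_s$, and we sum over $i$. ∎

## 3 A Preconditioner for Arbitrary Diagonals

For $j=1,\dots,d$, let $D_j$ act as $c_jT_{n_j}(\phi_j)$ on the $j$-th grid index and as the identity on the others. Here $c_j>0$ is arbitrary, and $\phi_j$ has real Fourier coefficients. We consider
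$$H=A_{\mathcal F}+\Theta,\qquad A=\sum_{j=1}^dD_j^*D_j,$$
where $\mathcal F\subseteq\mathcal I$ is any non-empty set and $\Theta\succeq0$ is any diagonal matrix. For $f=\sum_kf_ke^{\mathrm ik\xi}$, we write $f^{[L]}=\sum_{|k|\le L}f_ke^{\mathrm ik\xi}$.

**Assumption 1.** *There are $\mu\in(0,\frac14]$ and orders $a_j\in[2\mu,2]$ such that the following hold for each $j$, with $f=\phi_j$, $a=a_j$, $b=\max\{a-1,0\}$, and $|\xi|\le\pi$.*

- **(A1)** $|f(\xi)|\le C|\xi|^a$, *and* $|f_k|\le C|k|^{-1-a}$ *for* $k\ne0$.
- **(A2)** *If $L\in\mathbb N$, $|\theta|\le\pi$, $|\tau|\le1/L$, and $z=|\theta|+1/L$, then*
$$|f^{[L]}(\xi+\theta+\mathrm i\tau)-f(\xi)|\le C\big(z^a+z^{a-b}|\xi|^b\big).$$
- **(A3)** *For all $n$, $v\in\mathbb C^n$, and $\lambda>0$,*
$$\big\|(1+|\lambda\xi|)^{b+\mu}\hat v\big\|\le C\big(\lambda^a\|T_n(f)v\|+\|v\|\big).$$

We fix $\eta=\mu/8$. Below, $C$ depends only on $d$ and the constants in Assumption 1. It never depends on $\mathbf n$, $c_j$, $\mathcal F$, $\Theta$, the shifts, or the parameter $R$ introduced next.

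### 3.1 The construction

We first choose the shifts. For $v\in\mathbb C^n$ we have $|\hat v|^2\le n\|v\|^2$, so at most a fraction $1/\pi$ of $\|\hat v\|^2$ comes from $|\xi|\le1/n$. Taking $\lambda$ to be a large multiple of $n$ in (A3) gives $\|v\|\le Cn^2\|T_n(f)v\|$. With $c_*=\max_jc_j$, it follows that
$$C^{-1}N^{-4}c_*^2I\preceq A\preceq Cc_*^2I.$$
We can therefore choose $s_k=2^{-k}s_0$ and $k_*=O(\log N)$ such that
$$s_0^2\ge3\|A\|,\qquad s_{k_*}^2I\preceq A.\tag{3.1}$$

Fix an integer $R\ge2$ and put $M=R^3$. For a shift $s>0$, define
$$\lambda_j=(c_j/s)^{1/a_j},\qquad\ell_j=\lceil\lambda_j/R\rceil,\qquad L_j=R^2\ell_j.$$
These lengths satisfy
$$\ell_j-1<\lambda_j/R,\qquad\lambda_j\le L_j/R,\qquad M\ell_j=RL_j.\tag{3.2}$$
Obtain $\tilde D_j$ from $D_j$ by replacing $\phi_j$ with $\phi_j^{[L_j]}$, and set
$$\tilde A=\sum_j\tilde D_j^*\tilde D_j,\qquad\tilde G=(\tilde A_{\mathcal F}+\Theta+s^2I)^{-1}.$$

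Partition $\mathbb Z^d$ into the cells $Q_{\mathbf q}=\{\mathbf x:q_j\ell_j<x_j\le(q_j+1)\ell_j\text{ for all }j\}$. Let $\chi_{\mathbf q}$ be the indicator of $Q_{\mathbf q}\cap\mathcal F$, divided by $(\ell_1\cdots\ell_d)^{1/2}$. For each *color* $\mathbf p\in\{0,\dots,M-1\}^d$, define the real vector
$$\psi_{\mathbf p}=s\,\tilde G\sum_{\mathbf q\equiv\mathbf p\ (\mathrm{mod}\ M)}\chi_{\mathbf q}.\tag{3.3}$$
With $K(\boldsymbol\theta)=\prod_jK_{L_j}(\theta_j)$, the contribution of the shift $s$ is
$$P_s=\sum_{\mathbf p}\operatorname{diag}(\psi_{\mathbf p})\,T_{\mathbf n}(K)_{\mathcal F}\,\operatorname{diag}(\psi_{\mathbf p}).$$

> **Algorithm 1** (DTD preconditioner)
>
> Set $\mathcal P_0=(\Theta+s_0^2I)^{-1}$. For $k=1,\dots,k_*$:
>
> 1. With $s=s_k$, compute the $M^d$ vectors (3.3) by PCG, using the preconditioner $\mathcal P_{k-1}$.
> 2. Set $\mathcal P_k=\mathcal P_{k-1}+P_{s_k}$.

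In this section the solves are taken to be exact. Section 6 removes this simplification.

### 3.2 Modulated inverses

Fix $s$. We call $B$ an *$\varepsilon$-perturbation of $D_j$* if it acts on the $j$-th index as $T_{n_j}(g)$, where
$$|g(\xi)|\le\varepsilon s(1+|\lambda_j\xi|)^{b},\qquad b=\max\{a_j-1,0\}.$$
Let $\omega_k$ be the convolution square of the uniform distribution on $\{0,\dots,k-1\}$. Then $|\hat\omega_k|\le\min\{1,\pi^2(k\xi)^{-2}\}$ and $|1-\hat\omega_k|\le\min\{2,k|\xi|\}$. Together with (A1), this gives
$$|\phi_j\hat\omega_k|\le Ck^{-a_j},\qquad|1-\hat\omega_k|\le2|k\xi|^\mu.\tag{3.4}$$

**Lemma 3.1.** *Let $B$ be an $\varepsilon$-perturbation of $D_j$. For $t\ge s$ and $v,w\in\mathbb C^{\mathcal F}$,*
$$\|Bw\|\le C\varepsilon(s/t)^{1/2}\|w\|_t,\qquad|\langle Bv,D_jw\rangle|\le C\varepsilon(s/t)^{2\eta}\|v\|_s\|w\|_t.$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to work on one grid line in direction $j$, with $\|v\|_s$ replaced by $|v|_s=(\|D_jv\|^2+s^2\|v\|^2)^{1/2}$. Write $a,c,n,\lambda$ for $a_j,c_j,n_j,\lambda_j$.

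Put $\lambda'=\lambda(s/t)^{1/a}$, so that $c=t\lambda'^a$. Then (A3) reads
$$t\,\big\|(1+|\lambda'\xi|)^{b+\mu}\hat w\big\|\le C|w|_t.\tag{3.5}$$
Since $1+|\lambda\xi|\le(t/s)^{1/a}(1+|\lambda'\xi|)$ and $b/a\le\frac12$, the first bound follows.

For the second, let $y\in\ell^2(\mathbb Z)$ have transform $g\hat v$, so that $Bv$ is its restriction to $[1,n]$. By (3.5) with $t=s$,
$$Z:=\|(1+|\lambda\xi|)^\mu\hat y\|\le C\varepsilon|v|_s.$$
Let $\varrho=\lambda(s/t)^{1/(2a)}$, which satisfies $c\varrho^{-a}=\sqrt{st}$. If $\varrho<1$, then $\|D_j\|\le C\sqrt{st}$. Hence $|\langle Bv,D_jw\rangle|\le CZ(s/t)^{1/2}|w|_t$, which suffices.

Otherwise, put $k=\lceil\varrho\rceil\le2\varrho$ and $y'=\omega_k*(1_{[1,n-2k]}y)$. This vector is supported in $[1,n]$, and (3.4) gives $\|D_j^*y'\|\le C\sqrt{st}\,Z$. On $[1,n]$,
$$y-y'=(y-\omega_k*y)+\omega_k*(1_{\mathcal J}y),\qquad\mathcal J=[1-2k,0]\cup[n-2k+1,n].$$
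By (3.4), the first term has norm at most $2(k/\lambda)^\mu Z$.

To bound the second term, split $\hat y$ at $|\xi|=1/k$. The high-frequency part has norm at most $(k/\lambda)^\mu Z$. Every entry of the low-frequency part has modulus at most
$$Z\Big(\int_{|\xi|\le1/k}|\lambda\xi|^{-2\mu}\Big)^{1/2}\le Ck^{-1/2}(k/\lambda)^\mu Z.$$
As $\mathcal J$ has at most $4k$ points, we obtain $\|Bv-y'\|\le C(k/\lambda)^\mu Z\le C(s/t)^{2\eta}Z$. The claim now follows from
$$|\langle Bv,D_jw\rangle|\le\|Bv-y'\|\,\|D_jw\|+\|D_j^*y'\|\,\|w\|.\qquad∎$$

Call $\boldsymbol\zeta=\boldsymbol\theta+\mathrm i\boldsymbol\tau$ *admissible* if $|\theta_j|\le\pi$ and $|\tau_j|\le1/L_j$ for all $j$. Define
$$E_{\boldsymbol\zeta}=\operatorname{diag}(e^{\mathrm i\boldsymbol\zeta\cdot\mathbf x}),\qquad\tilde G_{\boldsymbol\zeta}=E_{\boldsymbol\zeta}\tilde GE_{-\boldsymbol\zeta},\qquad\Lambda=\Lambda(\boldsymbol\theta)=\prod_j(1+L_j|\theta_j|).$$

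**Lemma 3.2.** *There is a constant $R_0$ such that, for $R\ge R_0$ and admissible $\boldsymbol\zeta$:*

1. $\frac12G_s^{-1}\preceq\tilde G^{-1}\preceq\frac32G_s^{-1}$.
2. $\|E_{\boldsymbol\theta}v\|_s\le C\Lambda^2\|v\|_s$ *and* $s\|\tilde G_{\boldsymbol\zeta}r\|_s\le C\Lambda^2\|r\|$.
3. $s\|(\tilde G_{\boldsymbol\zeta}-G_s)r\|\le CR^{-\mu}\Lambda^6[r]_s$.

*Proof.* The matrix $B_{j,\boldsymbol\zeta}=E_{\boldsymbol\zeta}\tilde D_jE_{-\boldsymbol\zeta}-D_j$ is generated by $c_j\big(\phi_j^{[L_j]}(\xi+\zeta_j)-\phi_j(\xi)\big)$. In (A2) we have $\lambda_jz\le\Lambda/R$ by (3.2), and both exponents $a$ and $a-b$ lie in $[\mu,2]$. Since $c_j=s\lambda_j^{a_j}$, the matrix $B_{j,\boldsymbol\zeta}$ is a $CR^{-\mu}\Lambda^2$-perturbation of $D_j$.

The modulation $E_{\boldsymbol\zeta}$ commutes with $\Theta$ and with restriction to $\mathcal F$. Consequently $\Theta$ cancels from $\Delta_{\boldsymbol\zeta}=\tilde G_{\boldsymbol\zeta}^{-1}-G_s^{-1}$, and
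$$\langle\Delta_{\boldsymbol\zeta}v,w\rangle=\sum_j\Big(\langle B_{j,\boldsymbol\zeta}v,D_jw\rangle+\langle(D_j+B_{j,\boldsymbol\zeta})v,B_{j,\bar{\boldsymbol\zeta}}w\rangle\Big).$$
Lemma 3.1 yields, for $t\ge s$,
$$|\langle\Delta_{\boldsymbol\zeta}v,w\rangle|\le CR^{-\mu}\Lambda^4(s/t)^{2\eta}\|v\|_s\|w\|_t.\tag{3.6}$$
Take $\boldsymbol\theta=\mathbf 0$ and $t=s$. For large $R$ we get $|\langle\Delta_{\mathrm i\boldsymbol\tau}v,v\rangle|\le\frac12\|v\|_s^2$, which proves part 1. For $v=\tilde G_{\mathrm i\boldsymbol\tau}r$ it also gives $\frac12\|v\|_s^2\le|\langle r,v\rangle|$, and hence $s\|\tilde G_{\mathrm i\boldsymbol\tau}r\|_s\le2\|r\|$.

Next,
$$E_{-\boldsymbol\theta}D_jE_{\boldsymbol\theta}=D_j+B_{j,-\boldsymbol\theta}+E_{-\boldsymbol\theta}(D_j-\tilde D_j)E_{\boldsymbol\theta},$$
and $\|D_j-\tilde D_j\|\le Cc_jL_j^{-a_j}\le Cs$ by (A1). With Lemma 3.1, this gives the first bound of part 2. The second follows from $\tilde G_{\boldsymbol\zeta}=E_{\boldsymbol\theta}\tilde G_{\mathrm i\boldsymbol\tau}E_{-\boldsymbol\theta}$.

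Finally, $(\tilde G_{\boldsymbol\zeta}-G_s)^*=-G_s\Delta_{\bar{\boldsymbol\zeta}}\tilde G_{\bar{\boldsymbol\zeta}}$. For a unit vector $r'$, therefore,
$$s\,|\langle r',(\tilde G_{\boldsymbol\zeta}-G_s)r\rangle|=\mathcal N(G_sr),\qquad\mathcal N(w):=s\,|\langle\Delta_{\bar{\boldsymbol\zeta}}\tilde G_{\bar{\boldsymbol\zeta}}r',w\rangle|.$$
By (3.6) and part 2, $\mathcal N(w)\le CR^{-\mu}\Lambda^6(s/t)^{2\eta}\|w\|_t$. Lemma 2.3(2) proves part 3. ∎

### 3.3 Spectral equivalence

Let $\Pi$ be the orthogonal projection of $\ell^2(\mathbb Z^d)$ onto the vectors that are constant on each cell.

**Lemma 3.3.** *For $\boldsymbol\theta\in[-\pi,\pi]^d$, we have $s\|(I-\Pi)E_{\boldsymbol\theta}G_sr\|\le CR^{-\mu}\Lambda[r]_s$.*

*Proof.* The projection $\Pi$ is a product of $d$ one-dimensional averaging projections. On $\ell$ points, the sum of squared deviations from the mean equals $\frac1{2\ell}\sum_{x,y}|v_x-v_y|^2$. Thus
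$$\|(I-\Pi)v\|\le\sum_j\max_{0\le k<\ell_j}\|v(\cdot+k\mathbf e_j)-v\|.$$
For $v=E_{\boldsymbol\theta}w$, each difference has norm at most $\|w(\cdot+k\mathbf e_j)-w\|+R^{-2}\Lambda\|w\|$.

By (3.2), $|e^{\mathrm ik\xi}-1|\le2R^{-\mu}|\lambda_j\xi|^\mu$. So (3.5) gives
$$\|w(\cdot+k\mathbf e_j)-w\|\le CR^{-\mu}(t/s)^{\mu/a_j}\|w\|_t/t.$$
Since $\mu/a_j\le\frac12$, we obtain $s\|(I-\Pi)E_{\boldsymbol\theta}w\|\le CR^{-\mu}\Lambda(s/t)^{1/2}\|w\|_t$ for $t\ge s$. Now apply Lemma 2.3(2). ∎

**Proposition 3.4.** *For $R\ge R_0$, all $s>0$, and all $r\in\mathbb C^{\mathcal F}$,*
$$\big|r^*P_sr-s^2r^*G_s^2r\big|\le CR^{-\mu}[r]_s^2.$$

*Proof.* Define the trigonometric polynomials
$$F_{\mathbf q}(\boldsymbol\zeta)=s\,e^{-\mathrm i\boldsymbol\zeta\cdot\mathbf q\boldsymbol\ell}\chi_{\mathbf q}^T\tilde GE_{\boldsymbol\zeta}r=s\,e^{-\mathrm i\boldsymbol\zeta\cdot\mathbf q\boldsymbol\ell}\chi_{\mathbf q}^TE_{\boldsymbol\zeta}\tilde G_{-\boldsymbol\zeta}r.$$
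Only finitely many are non-zero. For admissible $\boldsymbol\zeta$ we have $|e^{\mathrm i\boldsymbol\zeta\cdot(\mathbf x-\mathbf q\boldsymbol\ell)}|\le e^d$ on $Q_{\mathbf q}$. The cells are disjoint, so Lemma 3.2(3) bounds the $\ell^2$-norm of $F=(F_{\mathbf q})$ by
$$\|F(\boldsymbol\zeta)\|\le e^ds\|\tilde G_{-\boldsymbol\zeta}r\|\le C\Lambda^6[r]_s.\tag{3.7}$$

By the definition of a Toeplitz matrix,
$$r^*P_sr=\int K(\boldsymbol\theta)\sum_{\mathbf p}|\psi_{\mathbf p}^TE_{\boldsymbol\theta}r|^2\,\mathrm d\boldsymbol\theta.\tag{3.8}$$
Here $\psi_{\mathbf p}^TE_{\boldsymbol\theta}r=\sum_{\mathbf q\equiv\mathbf p}e^{\mathrm i\boldsymbol\theta\cdot\mathbf q\boldsymbol\ell}F_{\mathbf q}(\boldsymbol\theta)$. Expanding the squares gives $r^*P_sr=\sum_{\mathbf m\in\mathbb Z^d}I_{\mathbf m}$, where
$$I_{\mathbf m}=\int K(\boldsymbol\zeta)\,e^{\mathrm iM\boldsymbol\zeta\cdot\mathbf m\boldsymbol\ell}\sum_{\mathbf q}F_{\mathbf q+M\mathbf m}(\boldsymbol\zeta)\,\overline{F_{\mathbf q}(\bar{\boldsymbol\zeta})}\,\mathrm d\boldsymbol\theta,\qquad\boldsymbol\zeta=\boldsymbol\theta.$$

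The integrand is a trigonometric polynomial in $\boldsymbol\zeta$. Its mean is therefore unchanged if we take $\boldsymbol\zeta=\boldsymbol\theta+\mathrm i\boldsymbol\tau$ with $\tau_j=\operatorname{sign}(m_j)/L_j$. By (3.2), the exponential then has modulus $e^{-R|\mathbf m|_1}$. Lemma 2.2 gives
$$\int|K(\boldsymbol\theta+\mathrm i\boldsymbol\tau)|\,\Lambda^{12}\,\mathrm d\boldsymbol\theta\le C.\tag{3.9}$$
Together with (3.7), this shows that $\sum_{\mathbf m\ne\mathbf 0}|I_{\mathbf m}|\le Ce^{-R}[r]_s^2$.

It remains to treat $I_{\mathbf 0}=\int K\|F(\boldsymbol\theta)\|^2$. We have $\|F(\boldsymbol\theta)\|=s\|\Pi E_{\boldsymbol\theta}\tilde G_{-\boldsymbol\theta}r\|$, so Lemmas 3.2(3) and 3.3 give
$$\big|\,\|F(\boldsymbol\theta)\|-s\|G_sr\|\,\big|\le CR^{-\mu}\Lambda^6[r]_s.$$
Multiply by $\|F(\boldsymbol\theta)\|+s\|G_sr\|\le C\Lambda^6[r]_s$ and integrate against $K$. Since $\int K=1$, (3.9) completes the proof. ∎

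**Theorem 3.5.** *Let Assumption 1 hold. There is a constant $R$, independent of $\mathbf n$, $c_j$, $\mathcal F$, and $\Theta$, such that*
$$\tfrac14G_{s_k}\preceq\mathcal P_k\preceq\tfrac32G_{s_k},\qquad0\le k\le k_*.$$
*In particular, $\mathcal P_{k_*}$ is a DTD sum of length $1+k_*R^{3d}=O(\log N)$, and all eigenvalues of $\mathcal P_{k_*}H$ lie in $[\frac18,\frac32]$.*

*Proof.* From $G_s-G_{2s}=3s^2G_sG_{2s}$ and $\frac14G_s\preceq G_{2s}\preceq G_s$, we get
$$\tfrac13(G_s-G_{2s})\preceq s^2G_s^2\preceq\tfrac43(G_s-G_{2s}).$$
By (3.1), $G_{s_0}\preceq\mathcal P_0\preceq\frac43G_{s_0}$. Telescoping yields
$$\tfrac13G_{s_k}\preceq\mathcal P_0+\sum_{i=1}^ks_i^2G_{s_i}^2\preceq\tfrac43G_{s_k}.$$
By Proposition 3.4 and Lemma 2.3(1), the difference between $\mathcal P_k$ and the middle matrix lies between $\pm CR^{-\mu}G_{s_k}$. Choose $R\ge R_0$ with $CR^{-\mu}\le\frac1{12}$. The last claim follows because (3.1) gives $\frac12H^{-1}\preceq G_{s_{k_*}}\preceq H^{-1}$. ∎

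## 4 The FDE Model and Its Newton Systems

We use the model of [1, Section 4], in $d-1$ space dimensions:
$$\min_{y,u}\ \tfrac12(y-\bar y)^TJ(y-\bar y)+\tfrac\gamma2u^TJu\quad\text{s.t.}\quad Dy+u=g,\quad y_a\le y\le y_b,\quad u_a\le u\le u_b.$$
Here $\gamma>0$, and $J$ is diagonal with entries in $\{\frac12,1\}$. The matrix $D=\sum_jD_j$ is the Grünwald–Letnikov discretization of a Caputo time derivative minus Riesz space derivatives. With mesh sizes $h_j$, it is given by $c_j=h_j^{-a_j}$ and
$$\phi_d(\xi)=(1-e^{\mathrm i\xi})^\alpha,\qquad\phi_j(\xi)=\frac{\operatorname{Re}\big(e^{-\mathrm i\xi}(1-e^{\mathrm i\xi})^{\beta_j}\big)}{\cos(\beta_j\pi/2)}\quad(j<d).$$
The orders are $a_d=\alpha\in(0,1]$ and $a_j=\beta_j\in(1,2]$. The endpoint values give the backward Euler scheme and the central second difference. Stationary problems are obtained by omitting the time direction.

**Lemma 4.1.** *These functions satisfy Assumption 1, with constants depending only on the orders. Moreover, $A\preceq D^*D\preceq dA$.*

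*Proof.* (A1) follows from the formulas and the bound $|\binom ak|\le Ck^{-1-a}$.

For (A2), put $\zeta=\theta+\mathrm i\tau$. Since $|e^{\mathrm ik\zeta}|\le e$ for $|k|\le L$, the indices $|k|>1/z$ contribute at most $Cz^a$. The remaining indices satisfy $|k|\le L$ and $|k\zeta|\le1$. In time, they contribute at most $C\sum_{k\le1/z}|f_k|kz\le Cz^a$. In space, we pair $k$ with $-k$ to obtain
$$\sum_{1\le k\le1/z}2|f_k|\,|\cos k(\xi+\zeta)-\cos k\xi|\le C\sum_{1\le k\le1/z}|f_k|\big(k^2z^2+kz\min\{1,k|\xi|\}\big).$$
The right-hand side is at most $C(z^a+z|\xi|^{a-1})$. For $a\in\{1,2\}$, these bounds hold because only $k=1$ occurs.

For (A3), use $1-e^{\mathrm i\xi}=2\sin(\xi/2)e^{\mathrm i(\xi-\pi)/2}$ on $[0,\pi]$. It gives
$$\operatorname{Re}\phi_d\ge\cos(\alpha\pi/2)\,|2\sin(\xi/2)|^\alpha,\qquad\phi_j\ge|2\sin(\xi/2)|^{\beta_j}\quad(j<d).\tag{4.1}$$
For the second inequality, note that the angle $\xi+\beta_j(\pi-\xi)/2$ lies in $[\beta_j\pi/2,\pi]$.

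Write $T=T_n(f)$ and $Z=\lambda^a\|Tv\|+\|v\|$. If $a$ is not an integer, then
$$\||\lambda\xi|^{a/2}\hat v\|^2\le C\lambda^a\operatorname{Re}\langle Tv,v\rangle\le CZ^2.$$
Thus (A3) holds for $0<\mu\le a/2-b$, and this range is non-empty.

Now let $a\in\{1,2\}$. We may assume that $v$ is real. Then $f\hat v$ differs from $\widehat{Tv}$ by boundary terms, of modulus at most $|v_n|$ if $a=1$ and $|v_1|+|v_n|$ if $a=2$.

- For $a=1$, telescoping gives $v_n^2\le2\|v\|\|Tv\|$.
- For $a=2$, let $w_x=v_x-v_{x-1}$ for $1\le x\le n+1$. Then $\|w\|^2=\langle Tv,v\rangle$ and $w_x-w_{x+1}=(Tv)_x$. As $\sum_x w_x=0$, the positive and negative parts of $w$ each vanish somewhere. Telescoping their squares gives $v_1^2,v_n^2\le2\|w\|\|Tv\|$.

In both cases the boundary terms are at most $CZ\lambda^{1/2-a}$, and $|f|\ge|\xi|^a/C$. Hence, for $|\lambda\xi|\ge1$,
$$|\lambda\xi|^{a-3/4}|\hat v|\le C\lambda^a|\widehat{Tv}|+CZ\lambda^{1/2}|\lambda\xi|^{-3/4}.$$
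The right-hand side has $L^2$-norm at most $CZ$ on this set. Since $a-\frac34=b+\frac14$, (A3) holds for $\mu\le\frac14$. Any sufficiently small $\mu$ therefore works in all directions.

Finally, $D^*D\preceq dA$ by the Cauchy–Schwarz inequality. In each cross term $D_i^*D_j+D_j^*D_i$, one factor, say $D_j$, is spatial and thus symmetric. The term equals $(D_i+D_i^*)D_j$, which by (4.1) is a Kronecker product of positive semi-definite matrices. So $A\preceq D^*D$. ∎

An IPM with dual regularization $\delta\ge0$ has the Newton matrix
$$\begin{bmatrix}J+\Theta_y&0&D^*\\0&\gamma J+\Theta_u&I\\D&I&-\delta I\end{bmatrix},$$
where $\Theta_y,\Theta_u\succeq0$ are the diagonal barrier terms. Put $X=J+\Theta_y$ and $Y=(\gamma J+\Theta_u)^{-1}+\delta I$. Eliminating diagonal blocks reduces the system to either of the Schur complements
$$S_y=X+D^*Y^{-1}D,\qquad S_p=Y+DX^{-1}D^*.$$
In an AS method, fixing states replaces $S_y$ by a principal submatrix. Fixing controls replaces the corresponding entries of $(\gamma J+\Theta_u)^{-1}$ by zero.

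**Theorem 4.2.** *In each of the following cases there is a DTD sum $P$ of length $O(\log N)$ with the stated property. The constant in the length depends only on $d$ and the orders.*

1. *With state constraints only, $\kappa(PS_y)\le24d$.*
2. *With control constraints only, $\kappa(PS_p)\le24d$.*
3. *With both kinds of constraints and $\delta>0$, $\kappa(PS_y)\le12d\,\big(1+2/(\gamma\delta)\big)$.*

*The same bounds hold for the corresponding AS systems, for every active set.*

*Proof.* By Lemma 4.1, the matrix $H=A+\|Y\|X$ satisfies
$$H\preceq\|Y\|S_y\preceq d\,\kappa(Y)H,$$
and these inequalities pass to principal submatrices. Theorem 3.5 gives $\kappa(PS_y)\le12d\,\kappa(Y)$. In case 1 we have $\kappa(Y)\le2$. In case 3 we have $\delta I\preceq Y\preceq(\delta+2/\gamma)I$.

Reversing all grid indices exchanges $D$ and $D^*$, and maps diagonal matrices and DTD sums to matrices of the same kind. The same argument therefore gives $\kappa(PS_p)\le12d\,\kappa(X)$ for every diagonal $Y\succeq0$. In case 2, $\kappa(X)\le2$. ∎

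## 5 A Lower Bound on the Number of Toeplitz Terms

We now show that logarithmic length is necessary on the grids used for the experiments in [1]. The idea is that each Toeplitz factor has a single correlation volume, whereas a diagonal can force the inverse to exhibit order $\log N$ different ones.

**Lemma 5.1.** *Let $T=T_{\mathbf n}(\nu)$ with $\nu\ge0$, and let $U=\operatorname{diag}(u)$. Then $\|UTU^*\|\ge\|T\|\,\|u\|^2/(2^dN)$.*

*Proof.* Assume $\nu\neq0$. Let $e_{\mathbf x}=e^{\mathrm i\mathbf x\cdot\boldsymbol\theta}\in L^2(\nu)$, and set $(Wg)_{\mathbf x}=\langle g,e_{\mathbf x}\rangle$ for $\mathbf x\in\mathcal I$. Then $T=WW^*$. Choose a unit vector $g$ with $\|Wg\|^2=\|T\|$. Each $ge_{\mathbf k}$ is also a unit vector, so
$$\|UTU^*\|\ge\sum_{\mathbf x\in\mathcal I}|u_{\mathbf x}|^2|\langle g,e_{\mathbf x-\mathbf k}\rangle|^2.$$
Sum over the fewer than $2^dN$ indices with $|k_j|<n_j$. For each $\mathbf x$, the points $\mathbf x-\mathbf k$ cover $\mathcal I$. The right-hand sides therefore add up to at least $\|u\|^2\|T\|$. ∎

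**Theorem 5.2.** *Let $d=3$, $\mathbf n=(n,n,n)$, and $h_j=1/(n+1)$. There is $c>0$, depending only on the orders, with the following property. For every sufficiently large $n$, there is a diagonal $\Theta\succeq I$ such that every positive definite DTD sum $P$ of length $m$ satisfies*
$$\kappa\big(P(D^*D+\Theta)\big)\ge\tfrac12N^{c/m}.$$

*Proof.* Let $\beta=\min\{\beta_1,\beta_2\}$, $l_*=\lfloor(\beta-\alpha)\log_2(n+1)\rfloor$, and $\sigma_l=2^l(n+1)^\alpha$. Set $\Theta=\sigma_l^2I$ on the time slice $l$ for $1\le l\le l_*$, and $\Theta=\sigma_1^2I$ on the other slices.

Since $\|D_3\|\le\sigma_1$, Lemma 4.1 shows that the block-diagonal matrix $H'=D_1^2+D_2^2+\Theta$ satisfies $H'\preceq D^*D+\Theta\preceq4H'$. Let $\kappa$ denote the condition number in the statement. After rescaling $P$,
$$H'^{-1}\preceq P\preceq4\kappa H'^{-1}.$$
We may assume that the measures $\nu_i$ in $P$ have mass one. Fix $l\le l_*$, put $\sigma=\sigma_l$, and restrict to the slice $l$. This gives
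$$\Gamma\preceq\sum_{i=1}^mU_iT_iU_i^*\preceq4\kappa\Gamma,\qquad\Gamma=(D_1^2+D_2^2+\sigma^2I)^{-1},\tag{5.1}$$
where all matrices now have order $n^2$ and $U_i=\operatorname{diag}(u_i)$. The matrix $T_i$ is generated by the spatial marginal of $\nu_i$. It has unit diagonal and does not depend on $l$.

Put $V_i=\|T_i\|$ and $V=\lambda_1\lambda_2$, where $\lambda_j=(n+1)\sigma^{-1/\beta_j}$. Note that $1\le\lambda_j\le(n+1)^{1-\alpha/2}$.

We first bound the diagonal factors. The matrix $T=D_1+D_2+\sigma I$ satisfies $\Gamma\preceq3T^{-2}$. By (4.1), its generating function obeys
$$g\ge C^{-1}\sigma\big(1+|\lambda_1\xi_1|^{\beta_1}+|\lambda_2\xi_2|^{\beta_2}\big).$$
A unit eigenvector $v$ of $T$ has eigenvalue $\int g|\hat v|^2$, and $\sum_v|\hat v|^2=n^2$ over an orthonormal basis. Jensen's inequality and $\beta_j>1$ give
$$\operatorname{tr}\Gamma\le3n^2\int g^{-2}\le\frac{Cn^2}{\sigma^2}\prod_{j=1}^2\int\frac{\mathrm d\xi}{1+|\lambda_j\xi|^{\beta_j}}\le\frac{Cn^2}{\sigma^2V}.$$
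Taking traces in (5.1) yields $\|u_i\|^2\le4\kappa\operatorname{tr}\Gamma$. Taking norms and using Lemma 5.1 yields $\|u_i\|^2V_i\le16\kappa n^2\sigma^{-2}$. Hence
$$\|u_i\|^2\le\frac{C\kappa n^2}{\sigma^2\max\{V,V_i\}}.\tag{5.2}$$

We next test the lower bound in (5.1). Let $k_j=\lceil\lambda_j\rceil$. For large $n$, the slice contains at least $n^2/(CV)$ disjoint boxes of size $3k_1\times3k_2$. Let $\chi$ be the indicator of such a box, scaled to unit norm. Let $v$ be a translate of
$$(\omega_{k_1}*1_{[1,k_1]})\otimes(\omega_{k_2}*1_{[1,k_2]})$$
supported in that box. Then $\chi^Tv=\sqrt{k_1k_2}/3$, and $v^T\Gamma^{-1}v\le C\sigma^2k_1k_2$ by (3.4). The Cauchy–Schwarz inequality gives $\chi^T\Gamma\chi\ge1/(C\sigma^2)$.

On the other hand, $\sum_\chi\chi^TU_iT_iU_i^*\chi$ is at most the trace $\|u_i\|^2$. It is also at most $V_i\sum_\chi\|U_i^*\chi\|^2\le V_i\|u_i\|^2/V$. Therefore
$$\frac{n^2}{C\sigma^2V}\le\sum_{i=1}^m\|u_i\|^2\,\frac{\min\{V,V_i\}}V.$$
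Inserting (5.2), and capping each summand at one, we obtain
$$\sum_{i=1}^m\min\Big\{1,\ \kappa\,\frac{\min\{V,V_i\}}{\max\{V,V_i\}}\Big\}\ge\frac1C.$$

Finally, sum over $l=1,\dots,l_*$. The values of $V$ form a geometric progression with ratio $2^{-1/\beta_1-1/\beta_2}\le\frac12$, while each $V_i$ is fixed. Each $i$ thus contributes at most $C\log(2\kappa)$ in total. Hence $m\log(2\kappa)\ge l_*/C\ge c\log N$. ∎

**Remark 5.1.** This diagonal is of the form allowed in case 1 of Theorem 4.2. With $\gamma=1$, $\delta=0$, and $\Theta_y=\Theta-J$, the matrix $S_y$ is within a factor two of $D^*D+\Theta$. Theorem 5.2 bounds the length of DTD sums, and makes no claim about preconditioners of other forms.

## 6 Implementation Details and Complexity

We now account for the inexact solves in Algorithm 1. The constant $R$ is fixed as in Theorem 3.5.

**Theorem 6.1.** *Let Assumption 1 hold. Run Algorithm 1 with $\lceil C_1\log N\rceil$ PCG steps per solve, starting from zero, where $C_1$ is a sufficiently large constant. For every $\mathcal F$ and $\Theta$, it returns in $O(N\log^3N)$ operations a DTD sum $P$ of length $O(\log N)$ such that all eigenvalues of $PH$ lie in $[\frac1{10},2]$.*

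*Proof.* Mark the computed quantities with primes. Suppose that $\|\psi'_{\mathbf p}-\psi_{\mathbf p}\|_s\le\epsilon_0$ for all colors and all shifts $s\in\{s_1,\dots,s_k\}$. By Lemma 3.2(2) and $G_s\preceq G_{s_k}$,
$$|(\psi'_{\mathbf p}-\psi_{\mathbf p})^TE_{\boldsymbol\theta}r|\le C\Lambda^2\epsilon_0\,(r^*G_{s_k}r)^{1/2}.$$
The representation (3.8), the triangle inequality, and (3.9) give
$$\big|(r^*\mathcal P'_kr)^{1/2}-(r^*\mathcal P_kr)^{1/2}\big|\le C\epsilon_0(k_*M^d)^{1/2}(r^*G_{s_k}r)^{1/2}.$$
Choose $\epsilon_0$ so that $C\epsilon_0(k_*M^d)^{1/2}=\frac1{20}$. Theorem 3.5 then implies
$$\tfrac15G_{s_k}\preceq\mathcal P'_k\preceq2G_{s_k}.\tag{6.1}$$

We verify the accuracy requirement by induction, noting that it is vacuous for $k=0$. At $s=s_{k+1}$, (6.1) and Lemma 3.2(1) place the eigenvalues of $\mathcal P'_k\tilde G^{-1}$ in $[\frac1{40},3]$. By Lemma 3.2(2), the initial error satisfies $\|\psi_{\mathbf p}\|_s\le C\sqrt N$. So $O(\log(N/\epsilon_0))=O(\log N)$ PCG steps reach the accuracy $\epsilon_0$. This completes the induction, and (6.1) with $k=k_*$ gives the eigenvalue bound.

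Each PCG step costs $O(N\log N)$ operations, using the FFT for $\tilde A$ and Lemma 2.2 for $\mathcal P'_k$. There are $O(\log N)$ solves of $O(\log N)$ steps each. ∎

With the computed preconditioner, the bounds of Theorem 4.2 increase by a factor of at most $5/3$. Table 1 lists the costs in cases 1 and 2, with constants that depend only on $d$ and the orders. In case 3, the operation count in the last row is multiplied by $(1+2/(\gamma\delta))^{1/2}$.

**Table 1.** Cost per Newton system.

| Task | Operations | Storage |
|---|---|---|
| Construct $P$ | $O(N\log^3N)$ | $O(N\log N)$ |
| Apply $P$ | $O(N\log N)$ | $O(N\log N)$ |
| Solve the Schur complement system to relative energy error $\epsilon$ | $O(N\log N\log(2/\epsilon))$ | $O(N\log N)$ |

**Remark 6.1.** These results are asymptotic. The number $R^{3d}$ of colors supplied by the proof is large and has not been optimized. We report no numerical experiments and do not analyze rounding errors.

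## 7 Conclusions

In this paper, we measured how much Toeplitz structure survives in the Newton systems of box-constrained FDE optimization. For every diagonal and every active set, the inverse of $(D^*D)_{\mathcal F}+\Theta$ is spectrally equivalent to a DTD sum of logarithmic length, and this order cannot be improved. The sum is computable in nearly linear time, and applying it has the same order of cost as one FFT.

Two questions remain. We have no uniform bound when state and control constraints are both present and $\delta=0$. It would also be useful to know whether a small number of colors suffices in practice.
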